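\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SDSM}{\Delta\mathcal S_{\rm DSM}}
\newcommand{\Sideal}{\Delta\mathcal S_{\rm ideal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Short Proofs of the Denoising Loss Floor:\\
Fisher Geometry from Posterior Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoising score-matching loss exceeds the ideal score-matching loss by a term that does not depend on the model. Raju and Zhang showed that this floor is the integrated trace of the Fisher--Rao metric of the posterior, and that for a diffusion it is a weighted loss of mutual information. We derive both results by differentiating the statement that the posterior has total mass one. The first follows from a single expansion of a square, and we show that its domination hypothesis can be dropped whenever the marginal is differentiable and the ideal loss is finite. The second follows, under explicit regularity conditions, from a single application of It\^o's formula, with no Fokker--Planck equation, integration by parts, or differential entropy. A separate martingale argument covers all smooth positive kernels. For the first result alone, our proof shortens the original but rests on the same orthogonality as the textbook argument. The change of method is in the second.
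\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models generate data by undoing a prescribed corruption \cite{Sohl,Song}. This calls for the score $\nabla\ln P_t$ of the corrupted distribution. In practice a network is fitted to the score of the corruption kernel $q(\vx,t\mid\vy)$, where $\vy$ is a clean sample, and Vincent \cite{Vincent} showed that the substitution changes the loss only by a constant.

Raju and Zhang \cite{RZ} identify that constant. Their main theorem \cite[Theorem~3.4]{RZ} states that, for a general kernel and a time weighting $w$,
\begin{equation}\label{eq:floor}
\SDSM=\Sideal+\frac12\int_{t_0}^{t_1} w(t)\,\E_{P_t}\big[\tr g(\cdot,t)\big]\,dt ,
\end{equation}
where $g$ is the Fisher--Rao metric of the posterior law of $\vy$, with the noisy state $\vx$ as parameter. Their other primary result \cite[Theorem~4.3]{RZ} evaluates the last term when the corruption is a diffusion with coefficient $D(t)$:
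\begin{equation}\label{eq:factor}
\frac12\int_{t_0}^{t_1} w(t)\,\E_{P_t}\big[\tr g(\cdot,t)\big]\,dt
=-\int_{t_0}^{t_1}\frac{w(t)}{D(t)}\,\frac{d}{dt}I(\vy;\vx_t)\,dt .
\end{equation}
They prove Eq.~\eqref{eq:floor} by a conditional-variance computation. For Eq.~\eqref{eq:factor} they differentiate marginal and conditional entropies along the Fokker--Planck equation, as Wibisono, Jog and Loh had done \cite{WJL}.

Here both identities come from one observation. Let $\mu$ be the data distribution and let $r=q/P_t$ be the density of the posterior with respect to $\mu$. Since $\int r\,d\mu=1$ at every $(\vx,t)$,
\begin{equation}\label{eq:norm}
\int \cA r\,d\mu=\cA 1=0
\end{equation}
for any linear differential operator $\cA$ in $(\vx,t)$ that annihilates constants and can be taken under the integral. This is the classical source of the Bartlett identities \cite{Bartlett}. Choosing the gradient for $\cA$ gives Eq.~\eqref{eq:floor}, choosing the generator of the diffusion gives Eq.~\eqref{eq:factor}, and choosing the Hessian gives the Gaussian closed form of $g$.

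The gains are unequal. The best known proof of Eq.~\eqref{eq:floor} already takes a few lines, and we have not found one that rests on a simpler idea. For that identity we offer a compressed proof at full strength and the removal of a hypothesis. For Eq.~\eqref{eq:factor} the entropy calculation disappears altogether, so that the two results together have a simpler proof than any we know of.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:fisher} proves Eq.~\eqref{eq:floor}, Section~\ref{sec:flow} proves Eq.~\eqref{eq:factor}, and Section~\ref{sec:discussion} compares the arguments with earlier ones. No result of \cite{RZ} is used.

\section{From the Corruption Kernel to the Posterior Density}
\label{sec:setting}

Let $\mu$ be any probability measure, and for each $t\in[t_0,t_1]$ and each $\vy$ let $q(\cdot,t\mid\vy)$ be a probability density on $\R^d$. All functions are jointly measurable and all gradients are in $\vx$. The marginal is $P_t(\vx)=\int q(\vx,t\mid\vy)\,\mu(d\vy)$. For a model $\vs_\theta(\vx,t)$ and a weighting $w(t)\ge0$, the two losses are
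\begin{align}
\SDSM&=\frac12\int_{t_0}^{t_1}w(t)\iint q\,\|\vs_\theta-\nabla\ln q\|^2\,d\mu\,d\vx\,dt,\\
\Sideal&=\frac12\int_{t_0}^{t_1}w(t)\int P_t\,\|\vs_\theta-\nabla\ln P_t\|^2\,d\vx\,dt .
\end{align}
The main theorem of \cite{RZ} is the case $[t_0,t_1]=[0,T]$, with $w$ equal to the weighting called $\gamma$ there.

For $P_t$-almost every $\vx$ we have $0<P_t(\vx)<\infty$, and we set
\begin{equation}\label{eq:r}
r(\vx,t,\vy)=\frac{q(\vx,t\mid\vy)}{P_t(\vx)},
\qquad
g_{ij}(\vx,t)=\int \frac{\partial_i r\,\partial_j r}{r}\,d\mu .
\end{equation}
The posterior is $r\,\mu$, and $g$ is by definition its Fisher--Rao metric. If $\mu$ has a density $P_{\rm data}$, the posterior density is $p=rP_{\rm data}$ and $\nabla\ln p=\nabla\ln r$, so this is the metric of \cite{RZ}.

\section{The Fisher Metric in the Denoising Loss}
\label{sec:fisher}

This section has two steps: (i) we prove the decomposition under the hypotheses of \cite{RZ}, and (ii) we remove the domination hypothesis.

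\subsection{The decomposition}

We state the result as an equality in $[0,\infty]$. It gives the formula for $\SDSM-\Sideal$ whenever that difference is defined.

\begin{theorem}[Fisher form of the floor; {\cite[Theorem~3.4]{RZ}}]\label{thm:floor}
Suppose that each $P_t$ is carried by an open set $\Omega_t$ on which every $q(\cdot,t\mid\vy)$ is positive and differentiable. Suppose also that, near each point of $\Omega_t$, $\|\nabla q\|$ is bounded by a $\mu$-integrable function of $\vy$. Then Eq.~\eqref{eq:floor} holds for every model $\vs_\theta$.
\end{theorem}

\begin{proof}
Fix $t$ and $\vx\in\Omega_t$ with $P_t(\vx)<\infty$. Domination gives $\nabla P_t=\int\nabla q\,d\mu$, so integrating $P_t\nabla r=\nabla q-r\nabla P_t$ gives $\int\nabla r\,d\mu=0$. The vector $\ve=\vs_\theta-\nabla\ln P_t$ does not depend on $\vy$, and $\vs_\theta-\nabla\ln q=\ve-\nabla r/r$. Hence
\begin{equation}\label{eq:square}
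\int r\,\|\vs_\theta-\nabla\ln q\|^2\,d\mu
=\|\ve\|^2\underbrace{\int r\,d\mu}_{1}
\;-\;2\,\ve\cdot\underbrace{\int\nabla r\,d\mu}_{0}
\;+\;\underbrace{\int\frac{\|\nabla r\|^2}{r}\,d\mu}_{\tr g}.
\end{equation}
Multiply by $\frac12 w(t)P_t(\vx)$ and integrate over $\vx$ and $t$.
\end{proof}

No second moment is assumed. The first two integrals on the right of Eq.~\eqref{eq:square} converge absolutely, and every term integrated afterwards is nonnegative. Differentiable kernels with zeros are covered too: at points with $P_t(\vx)>0$ we have $\nabla r=0$ wherever $r=0$, so the integrals may be restricted to $\{r>0\}$.

\subsection{Dispensing with domination}

The proof needs $\int\nabla r\,d\mu=0$ only for almost every $\vx$. When the floor is finite, this is automatic.

\begin{proposition}[The floor without domination]\label{prop:nodom}
Suppose that each $P_t$ is carried by an open set $\Omega_t$ on which $P_t$ and every $q(\cdot,t\mid\vy)$ are positive and differentiable. Then Eq.~\eqref{eq:floor} holds for every model with $\Sideal<\infty$.
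\end{proposition}

\begin{proof}
If the floor is infinite, so is $\SDSM$, because $\|\nabla\ln r\|^2\le2\|\ve\|^2+2\|\vs_\theta-\nabla\ln q\|^2$. Otherwise $\E_{P_t}\tr g<\infty$ for almost every $t$ with $w(t)>0$. Fix such a $t$ and a compact box $B=[a,b]\times B'\subset\Omega_t$.

By Cauchy--Schwarz, $\int\|\nabla r\|\,d\mu\le(\tr g)^{1/2}$. Since $P_t$ has a positive minimum on $B$, it follows that $\nabla r$ is integrable over $B$ against $d\vx\,d\mu$. An everywhere differentiable function on an interval is the integral of its derivative when that derivative is integrable \cite[Theorem~7.21]{Rudin}. Fubini's theorem therefore gives
\[
\int_B\int\partial_1r\,d\mu\,d\vx
=\int_{B'}\int\big(r|_{x_1=b}-r|_{x_1=a}\big)\,d\mu\,d\vx'
=\int_{B'}(1-1)\,d\vx'=0 .
\]
The same holds for every box and coordinate, so $\int\nabla r\,d\mu=0$ almost everywhere in $\Omega_t$. Now integrate Eq.~\eqref{eq:square} as before.
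\end{proof}

\section{The Floor as Lost Information}
\label{sec:flow}

The mutual information is the mean of $\ln r$ along the corruption,
\[
I(\vy;\vx_t)=\E\ln r(\vx_t,t,\vy).
\]
We differentiate this expression directly, without splitting it into two entropies. The generator of the corruption then plays the part that the gradient played in Sec.~\ref{sec:fisher}.

\subsection{The generator applied to the log-posterior}

Let $(\vx_t)$ be a continuous Markov process in $\R^d$ satisfying
\[
d\vx_t=f(\vx_t,t)\,dt+\sqrt{D(t)}\,d\vW_t,\qquad \vx_0=\vy\sim\mu,
\]
with $D>0$, and let $q(\cdot,t\mid\vy)$ be the density of $\vx_t$ given $\vy$. We assume that $q(\cdot,\cdot\mid\vy)$ and $P$ are positive and $C^{2,1}$ on $\R^d\times[t_0,t_1]$. This is implicit in \cite{RZ}, where both are treated as classical solutions of the Fokker--Planck equation. For the space--time generator $\cA=\partial_t+f\cdot\nabla+\frac D2\nabla^2$, the chain rule reads
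\begin{equation}\label{eq:chain}
\cA\ln r=\frac{\cA r}{r}-\frac D2\,\|\nabla\ln r\|^2 .
\end{equation}

\begin{theorem}[Information form of the floor; cf.\ {\cite[Theorem~4.3]{RZ}}]\label{thm:flow}
For $t_0\le a<b\le t_1$, as an equality in $[0,\infty]$,
\begin{equation}\label{eq:flow}
I(\vy;\vx_a)=I(\vy;\vx_b)+\frac12\int_a^bD(t)\,\E_{P_t}\big[\tr g(\cdot,t)\big]\,dt .
\end{equation}
If $I(\vy;\vx_{t_0})<\infty$, then Eq.~\eqref{eq:factor} holds for every weighting $w$.
\end{theorem}

The second assertion follows from the first, which makes $I$ absolutely continuous with derivative $-\frac D2\E_{P_t}\tr g$ almost everywhere. The proofs in \cite{RZ,WJL} assume that derivatives pass under integrals and that boundary terms vanish. We first argue at the corresponding level of regularity, which for us means
\begin{itemize}
\item[(C)] $\cA$ can be taken under the integral in Eq.~\eqref{eq:norm}, and both $I(\vy;\vx_a)$ and $\E\int_a^b\big(|\cA r|/r+D\|\nabla\ln r\|^2\big)\,dt$ are finite.
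\end{itemize}
Appendix~\ref{app:general} proves the theorem without (C).

\begin{proof}[Proof under {\rm(C)}]
Apply It\^o's formula to $\ln r(\vx_t,t,\vy)$. The stochastic integral is square integrable and has mean zero, so
\[
I(\vy;\vx_b)-I(\vy;\vx_a)=\int_a^b\E[\cA\ln r]\,dt .
\]
By Eqs.~\eqref{eq:chain} and \eqref{eq:norm},
\[
\E[\cA\ln r\mid\vx_t]=\underbrace{\int\cA r\,d\mu}_{0}\;-\;\frac D2\underbrace{\int\frac{\|\nabla r\|^2}{r}\,d\mu}_{\tr g}. \qedhere
\]
\end{proof}

The time derivative, the drift and the Laplacian all sit in the term that normalization removes. We never need to know what $\partial_tq$ or $\partial_tP_t$ is.

\subsection{Gaussian corruption}

For $q=\mathcal N(\vx;\alpha_t\vy,\sigma_t^2\mathbf I)$, every spatial derivative of $q$ is bounded uniformly in $\vx$ and $\vy$. Equation~\eqref{eq:norm} thus applies to $\cA=\partial_i\partial_j$ for any $\mu$. Averaging $\partial_i\partial_j\ln r=\partial_i\partial_jr/r-\partial_ir\,\partial_jr/r^2$ over the posterior gives
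\begin{equation}\label{eq:gauss}
g_{ij}=-\int r\,\partial_i\partial_j\ln r\,d\mu=\frac{\delta_{ij}}{\sigma_t^2}+\partial_i\partial_j\ln P_t ,
\end{equation}
since $\partial_i\partial_j\ln q=-\delta_{ij}/\sigma_t^2$ for every $\vy$. This recovers the Hessian formula of \cite[Proposition~3.3]{RZ} without Tweedie's relation.

\section{Discussion}
\label{sec:discussion}

The squared residual and the generator of the log-posterior have the same structure. After multiplication by $r$, each is a multiple of $\|\nabla r\|^2/r$ plus an expression linear in $r$. Normalization evaluates the linear part, and the rest is the trace of the metric.

\subsection{Scope and relation to earlier proofs}

Equations~\eqref{eq:floor} and \eqref{eq:factor} are stated in this form by Raju and Zhang \cite{RZ}. Their proof of Eq.~\eqref{eq:floor} cancels a cross term, rewrites the remainder as a covariance of conditional scores, and then identifies that covariance with the metric. Equation~\eqref{eq:square} keeps the cancellation and omits the passage through the covariance. The cancellation itself is the one behind Vincent's identity \cite{Vincent} and the chain rule for Fisher information \cite{Zamir}. The minimal regression error was identified with the posterior Fisher information in \cite[Theorems~2 and~4]{WJL}. The use of Fubini's theorem in Proposition~\ref{prop:nodom} follows a device familiar from the van Trees inequality \cite{GL}.

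For Eq.~\eqref{eq:factor}, the route of \cite{RZ} and \cite[Theorems~2, 5 and~7]{WJL} has four steps. It derives an entropy formula by integration by parts, applies it to the marginal and to each kernel, cancels the drift terms, and converts a difference of Fisher informations into $\E\tr g$. A shorter known route differentiates the relative entropy between two solutions \cite{Lyu}, \cite[Theorem~6]{WJL}, and then averages over $\vy$, as in \cite[Appendix~B]{Ambrogioni}.

Closest to our argument are Benton et al.\ \cite[Sec.~4]{Benton}, who express that derivative for general generators through the operator $r\mapsto\cA r/r-\cA\ln r$. Equation~\eqref{eq:chain} appears there. Our saving comes from the order of integration. At fixed $\vy$ the term $\cA r/r$ has mean $\int P_t\,\cA r\,d\vx$, and its vanishing depends on the evolution of $P_t$. Integrating over $\vy$ first makes it vanish at each $\vx$, with no dynamics involved.

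The Hessian argument for Eq.~\eqref{eq:gauss} is the pointwise form of one used by Wibisono and Jog \cite[Appendix~B]{WJ}. Appendix~\ref{app:general} takes from Fontbona and Jourdain \cite{FJ} the idea of treating a likelihood ratio as a backward martingale. They also allow nonsmooth and vanishing densities, using the reversed diffusion and Girsanov's theorem. In our smooth setting it is enough that quadratic variation is unchanged by time reversal; compare their Remark~1.8.

\subsection{Limitations}

Our proof of Theorem~\ref{thm:floor} is a compression of the known argument and is not conceptually simpler. Equation~\eqref{eq:square} suggests that little room remains: where $\tr g<\infty$, the pointwise decomposition for all models is equivalent to $\int\nabla r\,d\mu=0$. The short proof of Theorem~\ref{thm:flow} uses (C), and the general case takes the longer argument of Appendix~\ref{app:general}. Finally, Eq.~\eqref{eq:flow} determines $dI/dt$ almost everywhere and at continuity points of its integrand. This suffices for Eq.~\eqref{eq:factor}, but we do not assert differentiability at every time.

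\subsection{Concluding remarks}

The Fisher form of the floor, its information form and the Gaussian metric all come from differentiating $\int r\,d\mu=1$. Each can be obtained without the other two.

\appendix
\section{Proof of the Information Identity in General}
\label{app:general}

This appendix proves Eq.~\eqref{eq:flow} without condition (C), and with no growth condition on $f$ or decay condition on the densities. Besides It\^o's formula and optional sampling, we use one standard fact \cite[Chapter~IV]{RY}: the quadratic variation of a continuous semimartingale is the limit in probability of its sums of squared increments along deterministic partitions of vanishing mesh.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $\vy'\sim\mu$ be independent of everything else. Put $L=b-a$ and
\[
N_u=r(\vx_{b-u},\,b-u,\,\vy'),\qquad 0\le u\le L .
\]
Let $K_{t,\vx}$ be the law of $(\vx_s)_{t\le s\le b}$ given $\vx_t=\vx$. By the Markov property, the joint law of this path with $\vy$ is $\mu(d\vy)\,q\,d\vx\,K_{t,\vx}$, and its joint law with $\vy'$ is $\mu(d\vy)\,P_t\,d\vx\,K_{t,\vx}$. Thus $N_u$ is the likelihood ratio of two fixed laws on the increasing $\sigma$-fields $\sigma(\vy',\vx_s:b-u\le s\le b)$. It is therefore a martingale, and it is positive and continuous.

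In forward time, It\^o's formula shows that $r(\vx_t,t,\vy')$ has quadratic variation $\int D\|\nabla r\|^2dt$. Sums of squared increments do not depend on the direction of time, so $\langle N\rangle_u=\int_{b-u}^bD\|\nabla r\|^2dt$. With the convex function $\phi(z)=z\ln z-z+1\ge0$, independence of $\vy'$ gives
\begin{equation}\label{eq:dictionary}
\E\,\phi(N_u)=I(\vy;\vx_{b-u}),
\qquad
\E\int_0^L\frac{d\langle N\rangle_u}{N_u}=\int_a^bD\,\E_{P_t}[\tr g]\,dt .
\end{equation}

Let $\tau_n=L\wedge\inf\{u:N_u\notin(1/n,n)\}$. Either $\tau_n=0$ or $N$ stays in $[1/n,n]$ up to time $\tau_n$, so $\int_0^{\tau_n}\phi'(N)\,dN$ is square integrable with mean zero. Since $\phi''(z)=1/z$, It\^o's formula yields, in $[0,\infty]$,
\[
\E\,\phi(N_{\tau_n})=\E\,\phi(N_0)+\frac12\,\E\int_0^{\tau_n}\frac{d\langle N\rangle_u}{N_u}.
\]
Almost surely $\tau_n=L$ for all large $n$. The left side is at most $\E\,\phi(N_L)$ by optional sampling and Jensen's inequality, and its lower limit is at least $\E\,\phi(N_L)$ by Fatou's lemma. The right side converges by monotone convergence. Substituting Eq.~\eqref{eq:dictionary} in the limit gives Eq.~\eqref{eq:flow}.
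\end{proof}

\end{document}
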